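\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\corner}{\mathcal{C}}
\newcommand{\lpCorner}{\mathcal{C}_{LP}}
\newcommand{\sClosure}{\mathcal{SC}}

\begin{document}

\title{Characterization of the Split Closure via Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a half-page proof of the theorem of Basu and Molinaro that, up to domination, the \emph{split cuts} of a finite or infinite corner relaxation are its \emph{$\alpha$-cuts}. Being a split cut turns out to be one condition per variable, namely that a certain interval contains a certain number, and solving these conditions gives the $\alpha$-cut formula. No lifting, convex hull description or duality is needed. Both applications given by Basu and Molinaro then follow in a few lines. In the first we remove a non-emptiness hypothesis, and in the second we improve the integrality gap from $1/(12\epsilon)$ to $1/(6\epsilon)$.
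\end{abstract}

\section{Introduction}

A cutting plane can be specified by a formula for its coefficients, or by a disjunction that certifies its validity. Gomory mixed-integer (GMI) cuts and $k$-cuts~\cite{CLV} are specified in the first way, and split cuts~\cite{CKS} in the second. A formula is easier to evaluate and to estimate, so it is useful to know when one formula accounts for a whole family of disjunctive cuts.

Basu and Molinaro~\cite{BM} proved that this happens for the split cuts of a corner relaxation, even one with infinitely many variables: it is enough to apply the GMI formula to integer combinations of the rows. They obtained this result by \emph{geometric lifting}~\cite{CCZlifting}. In this paper we derive it directly from the definitions.

Section~\ref{sec:prelim} recalls the setting of~\cite{BM}, and Section~\ref{sec:results} states the results and compares the argument with earlier ones.

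\subsection{Preliminaries}\label{sec:prelim}

\subsubsection{Corner Relaxations}

Fix $f \in [0,1]^n \setminus \Z^n$ and arbitrary sets $R, Q \subseteq \R^n$. Let $\lpCorner = \lpCorner(f,R,Q)$ consist of the triples $(x,s,y)$ in which $s : R \to \R_+$ and $y : Q \to \R_+$ have finite support and
\[
x = f + \sum_{r \in R} r\, s(r) + \sum_{q \in Q} q\, y(q).
\]
The \emph{$n$-row generalized corner relaxation} $\corner = \corner(f,R,Q)$, which goes back to Johnson~\cite{Johnson}, is the subset of $\lpCorner$ on which $x$ and $y$ are integral. We assume neither finiteness nor rationality of the data.

\subsubsection{Valid Cuts}

A \emph{cut} is a pair of functions $\psi : R \to \R_+$ and $\pi : Q \to \R_+$, identified with the inequality
\[
\sum_{r \in R} \psi(r) s(r) + \sum_{q \in Q} \pi(q) y(q) \ge 1.
\]
It is \emph{valid} if it holds on $\corner$. It \emph{dominates} a cut $(\psi',\pi')$ if every point of $\lpCorner$ that satisfies it also satisfies $(\psi',\pi')$. Since $s, y \ge 0$, this is the case whenever $(\psi,\pi) \le (\psi',\pi')$, meaning that $\psi \le \psi'$ on $R$ and $\pi \le \pi'$ on $Q$.

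\subsubsection{GMI and $\alpha$-cuts}

Write $[t] = t - \lfloor t \rfloor$ and $\Z_f = \{\alpha \in \Z^n : \alpha f \notin \Z\}$. For $\alpha \in \Z_f$, the \emph{$\alpha$-cut} is the GMI cut of the row combination with multipliers $\alpha$. Its coefficients are\footnote{The display defining the GMI function in the arXiv version of~\cite{BM} has a maximum in the second formula. This is a misprint: Fact~1 and Section~5.2 of that paper use the minimum, which is the standard GMI coefficient.}
\begin{equation}\label{eq:alpha}
\psi^f_\alpha(r) = \max\left\{ \frac{\alpha r}{1-[\alpha f]},\ \frac{-\alpha r}{[\alpha f]} \right\},
\qquad
\pi^f_\alpha(q) = \min\left\{ \frac{[\alpha q]}{1-[\alpha f]},\ \frac{1-[\alpha q]}{[\alpha f]} \right\}.
\end{equation}
Both functions are non-negative on all of $\R^n$, and we use the same symbols for their restrictions to $R$ and $Q$. For $n=1$ these are the $k$-cuts of~\cite{CLV}.

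\subsubsection{Split Cuts}

For $\alpha \in \Z_f$ and any function $\beta : Q \to \Z$, the \emph{split disjunction} $D(\alpha,\beta,f)$ is the set of triples $(x,s,y)$ lying outside the open strip
\begin{equation}\label{eq:strip}
\lfloor \alpha f \rfloor < \alpha x + \sum_{q \in Q} \beta(q) y(q) < \lceil \alpha f \rceil .
\end{equation}
A cut that holds on $\lpCorner \cap D(\alpha,\beta,f)$ is called a \emph{split cut} with respect to this disjunction. Such a cut is valid, because the middle term of~\eqref{eq:strip} is an integer on $\corner$. The \emph{split closure} consists of the points of $\lpCorner$ that violate no split cut.

\subsection{Statement of Results}\label{sec:results}

Our main purpose is to prove Theorem~1 of~\cite{BM}, which is the first assertion below. We obtain it from the second, which compares coefficients and keeps track of $\alpha$.

\begin{thm}[Basu and Molinaro]\label{thm:main}
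For any $n$-row generalized corner relaxation, each $\alpha$-cut is a split cut, and each split cut is dominated by some $\alpha$-cut. In fact, for every $\alpha \in \Z_f$ and every cut $(\psi,\pi)$,
\begin{equation}\label{eq:main}
(\psi,\pi) \text{ is a split cut with respect to $D(\alpha,\beta,f)$ for some $\beta$}
\iff (\psi,\pi) \ge (\psi^f_\alpha,\pi^f_\alpha).
\end{equation}
\end{thm}

Basu and Molinaro give two applications as evidence for the usefulness of the geometric viewpoint. Both can be read off from~\eqref{eq:main}. The first is their Theorem~2, without their assumption that the relaxation is non-empty.

\begin{thm}\label{thm:universal}
The split cuts for $\corner(f,R,Q)$ are exactly the restrictions to $R$ and $Q$ of the split cuts for $\corner(f,\R^n,\R^n)$.
\end{thm}

The second is their Theorem~3. The example is theirs, and they prove the bound $1/(12\epsilon)$ for it.

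\begin{thm}\label{thm:gap}
For rational $\epsilon > 0$, let $\corner_\epsilon = \corner(\frac12, \emptyset, \{\frac12 + \frac{\epsilon}{2}, \frac12 + \epsilon\})$, and let $\sClosure_\epsilon$ be its split closure. Then
\[
\frac{\min\{y_1 + y_2 : (x,y_1,y_2) \in \corner_\epsilon\}}{\min\{y_1 + y_2 : (x,y_1,y_2) \in \sClosure_\epsilon\}} \ge \frac{1}{6\epsilon}.
\]
\end{thm}

\paragraph{Comparison with earlier proofs}
The proof of Theorem~\ref{thm:main} in~\cite{BM} first describes the convex hull of a split disjunction over a possibly infinite-dimensional cone. It then encodes $\beta$ as an additional row, transfers cuts and domination between the two models, shows that an infimum over liftings is attained, and identifies the result by transforming gauge functions. Besides the convex hull theorem, this takes seven lemmas and two corollaries.

The closest earlier work is that of Andersen, Cornu\'ejols and Li, and it gives the shortest previous route that we know for finite $R$ and $Q$. One first proves that adding Balas' intersection cut~\cite{Balas71} to $\lpCorner$ yields exactly the disjunctive hull \cite[Lemma~1]{ACLclosure}; see \cite[Section~2.1]{BN} for a recent use of this lemma. One then minimizes the coefficients over $\beta$, following Balas and Jeroslow~\cite{BJ}; see~\cite{ACLreduce} and the survey~\cite{CCZsurvey}. Basu and Molinaro themselves point out that their functions can be obtained from Section~2.4 of~\cite{ACLreduce}. For general polyhedra, the related equivalence of split cuts and mixed-integer rounding cuts, with multipliers that need not be integral, is due to Nemhauser and Wolsey~\cite{NW}.

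Our argument shortens the route of Andersen, Cornu\'ejols and Li, and its ingredients are classical. The bounds in Lemma~\ref{lemma:interval} are Balas' disjunctive cut formula~\cite{Balas71,Balas79} solved for the coefficients of the disjunction. The test point in its proof is his intersection point, and choosing each $\beta(q)$ separately is the idea of~\cite{BJ}. What we remove is the convex hull theorem, on which both earlier routes rest. That theorem concerns the points that \emph{satisfy} a cut, and its proof in~\cite{BM} decomposes each of them into points on the rays and a recession direction. We look at the points that \emph{violate} the cut, and only ask whether they lie in the strip~\eqref{eq:strip}. This can be decided one variable at a time. As a result, one chain of equivalences gives both halves of the theorem, and infinite index sets and rays parallel to the strip need no separate treatment.

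\section{Characterization of Split Cuts}

This section contains the entire proof of Theorem~\ref{thm:main} and uses no outside result. Fix $\alpha \in \Z_f$ and put $\phi = [\alpha f]$, so that $0 < \phi < 1$. For $t \ge 0$ define the interval
\[
I(t) = \big[-\phi t,\ (1-\phi)t\big].
\]

\subsection{Split Cuts as Interval Conditions}

\begin{lemma}\label{lemma:interval}
A cut $(\psi,\pi)$ is a split cut with respect to $D(\alpha,\beta,f)$ if and only if
\[
\alpha r \in I(\psi(r)) \ \text{ for all } r \in R
\qquad \text{and} \qquad
\alpha q + \beta(q) \in I(\pi(q)) \ \text{ for all } q \in Q.
\]
\end{lemma}

\begin{proof}
Regard $z = (s,y)$ and $c = (\psi,\pi)$ as vectors indexed by the disjoint union of $R$ and $Q$, and set $a_r = \alpha r$ and $a_q = \alpha q + \beta(q)$. The points of $\lpCorner$ correspond to the finitely supported vectors $z \ge 0$, and at such a point the middle term of~\eqref{eq:strip} equals $\alpha f + az$. The cut is a split cut with respect to $D(\alpha,\beta,f)$ exactly when every such point that violates it lies in the strip, that is, when
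\begin{equation}\label{eq:implication}
cz < 1 \quad \Longrightarrow \quad -\phi < az < 1-\phi .
\end{equation}

If $a_j \in I(c_j)$ for all $j$, then multiplying by $z_j$ and summing gives $az \in I(cz)$, so \eqref{eq:implication} holds.

If $a_j \notin I(c_j)$ for some $j$, then $a_j = \lambda e$ with $e \in \{-\phi, 1-\phi\}$ and $\lambda > c_j \ge 0$. The vector $z$ whose only non-zero entry is $z_j = 1/\lambda$ has $cz < 1$ and $az = e$, so \eqref{eq:implication} fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We determine when some $\beta$ satisfies the conditions of Lemma~\ref{lemma:interval}. By~\eqref{eq:alpha}, the condition for $r \in R$ says that $\psi(r) \ge \psi^f_\alpha(r)$.

The integer $\beta(q)$ occurs only in the condition for $q$, and a suitable value exists exactly when $I(\pi(q))$ meets $\alpha q + \Z$. This interval contains $0$, and $[\alpha q] - 1 < 0 \le [\alpha q]$, where the outer terms are consecutive elements of $\alpha q + \Z$. So the interval meets $\alpha q + \Z$ exactly when it contains one of these two elements, that is, when
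\[
(1-\phi)\,\pi(q) \ge [\alpha q] \qquad \text{or} \qquad \phi\,\pi(q) \ge 1 - [\alpha q].
\]
By~\eqref{eq:alpha}, this says that $\pi(q) \ge \pi^f_\alpha(q)$, and \eqref{eq:main} is proved.

Taking $(\psi,\pi) = (\psi^f_\alpha,\pi^f_\alpha)$ in~\eqref{eq:main} shows that each $\alpha$-cut is a split cut. Reading \eqref{eq:main} from left to right shows that each split cut is dominated by an $\alpha$-cut. \qed

\section{Applications}

\subsection{Split Cuts and the Infinite Relaxation}

The point here is that the formulas~\eqref{eq:alpha} do not depend on $R$ or $Q$.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By~\eqref{eq:main}, a split cut for $\corner(f,R,Q)$ is bounded below by some $(\psi^f_\alpha,\pi^f_\alpha)$ on $R$ and $Q$. Extend its two functions by $\psi^f_\alpha$ outside $R$ and by $\pi^f_\alpha$ outside $Q$. The bound now holds on all of $\R^n$, so by~\eqref{eq:main} the extension is a split cut for $\corner(f,\R^n,\R^n)$.

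Conversely, a split cut for $\corner(f,\R^n,\R^n)$ is bounded below by some $\alpha$-cut. The same is true of its restriction, which is therefore a split cut for $\corner(f,R,Q)$.
\end{proof}

\subsection{A Weak Split Closure in the Pure Integer Case}

Let $q^1 = \frac12 + \frac{\epsilon}{2}$ and $q^2 = \frac12 + \epsilon$, so that $\corner_\epsilon$ is given by
\[
x = \tfrac12 + q^1 y_1 + q^2 y_2, \qquad x \in \Z, \quad y_1, y_2 \in \Z_+ .
\]
The identity $2q^1 - q^2 = \frac12$ lets us estimate all the $\alpha$-cuts at once.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Here $f = \frac12$, so $\Z_f$ is the set of odd integers and $\pi^f_\alpha(q) = 2\|\alpha q\|$, where $\|t\|$ is the distance from $t$ to $\Z$. For odd $\alpha$ the triangle inequality gives
\[
2\pi^f_\alpha(q^1) + \pi^f_\alpha(q^2) \ge 2\|\alpha(2q^1 - q^2)\| = 2\|\alpha/2\| = 1.
\]
By Theorem~\ref{thm:main}, the point of $\lpCorner$ with $y = (2,1)$ thus lies in $\sClosure_\epsilon$. The set $\sClosure_\epsilon$ is closed, its sublevel sets for $y_1+y_2$ are bounded, and it has no point with $y = 0$. Hence the minimum in the denominator exists and lies in $(0,3]$.

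The set $\corner_\epsilon$ is non-empty: if $N$ is a positive integer with $Nq^2 \in \Z$, then $y = (2,N-1)$ gives $x = 1 + Nq^2$. At any point of $\corner_\epsilon$ we have $y \neq 0$, so
\[
\epsilon(y_1 + 2y_2) = 2x - 1 - y_1 - y_2
\]
is a positive integer. Therefore $2\epsilon(y_1+y_2) \ge 1$. This bounds the numerator below by $1/(2\epsilon)$, as in~\cite{BM}, and the ratio is at least $1/(6\epsilon)$.
\end{proof}

\end{document}
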